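# On the Limits of Functional Lifting with Finitely Many Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional lifting replaces a nonconvex variational problem by a convex problem for a few measures on the product of domain and range, coupled by a continuity equation. We ask whether the relaxation gap can be closed by adding further measures and translation-invariant constraints. For every coercive convex regularizer of the gradient, the Hessian or the Laplacian, we show that an exact lifting with finitely many fields exists if and only if the regularizer is of first order and the domain or the range is one-dimensional. For the remaining first-order problems, every lifting with $N$ fields has a gap of at least $c_0(N\log N)^{-4}$. For second-order problems, every such lifting has the largest possible gap: in the worst case, it gives no better bound than omitting the regularizer.

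## 1 Motivation and Introduction

Many models in image processing minimize an energy

$$F_\rho(u):=\int_\Omega \rho(x,u(x))+\eta(Lu(x))\,dx \tag{1}$$

over maps $u$ from $\Omega\subset\mathbb R^d$ to $\Gamma\subset\mathbb R^s$. Here $L\in\{\nabla,\nabla^2,\Delta\}$, the regularizer $\eta$ is convex, and the data term $\rho$ is arbitrary. Vogt, Haase, Bednarski and Lellmann [22] convexify (1) by replacing $u$ with a measure $\mu=\delta_u$ on its graph and $Lu$ with the measure $E=(Lu)\delta_u$. For $L=\nabla$, the two are linked by the continuity equation

$$\nabla_x\mu+\operatorname{div}_zE=0. \tag{2}$$

For second-order operators they introduce a third measure $H$, which stands for products of first derivatives and does not appear in the energy. For $L=\Delta$, the constraint becomes

$$-\Delta_x\mu-\operatorname{div}_zE+\operatorname{div}_z^2H=0,\qquad H\succeq0. \tag{3}$$

This step can be repeated. One may add higher powers of $\nabla u$, its minors, or nonlocal quantities, together with the equations and convex constraints that they satisfy. Each addition keeps the problem convex, can only tighten it, and increases the storage on a grid by only a constant factor. This suggests the following question:

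> *Do finitely many auxiliary fields on $\Omega\times\Gamma$ suffice to make the lifting exact for all data terms?*

In this work, we answer it for all three operators and all dimensions $d$ and $s$.

### 1.1 Related Work

**Functional Lifting.** For $L=\nabla$ and $s=1$, the calibration method [1] leads to an exact lifting [19]. For $L=\nabla$ and $d=1$, exactness follows from the superposition principle [2, Ch. 8]. Lavenant showed that superposition fails for $d,s\ge2$ [16]. He also characterized the lifting based on (2) as the largest one that is convex, lower semicontinuous and subadditive in the domain [17].

Korda and Ríos-Zertuche [14] proved that the occupation measure relaxation is exact for $s=1$ and can have a gap for $d=s=2$. Further gaps are constructed in [9,15] and, for the Mumford–Shah functional, in [7]. Other vectorial liftings use currents [18] or Young measures [5]. For second-order problems, the existence of a thresholding theorem is left open in [22], where the experiments of [23] are cited as evidence against it.

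The negative results above concern specific relaxations. The characterization in [17] does not cover the addition of fields either, because minimizing over auxiliary fields need not preserve subadditivity.

**Lifts of Convex Sets.** In finite dimensions, lower bounds for all extended formulations come from factorizations of slack matrices [25,13]. Our first-order proof uses the matrix $(1-a\cdot b)^2$ of Fiorini et al. [12] and Razborov's corruption lemma [20], following Braun et al. [6]. Products of small semidefinite cones are treated in [11].

The use of Ramsey theory against lifts over products of small cones is due to Fawzi [10], Averkov [3] and Saunderson [21]. Our second-order proof shares this idea. These works deal with finitely many conic constraints, whereas a functional lifting has one at every point of $\Omega\times\Gamma$.

### 1.2 Contribution

We consider all liftings that consist of finitely many measures, a linear differential constraint with constant coefficients, and a pointwise convex constraint. The auxiliary fields may depend on $u$ in any way. Theorem 2 divides the problems (1) into three classes.

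- For $L=\nabla$ and $\min(d,s)=1$, no auxiliary field is needed. This case is known.
- For $L=\nabla$ and $d,s\ge2$, no lifting is exact, and the gap decays at most polynomially in the number of fields. This includes the Dirichlet energy and every vectorial total variation.
- For $L\in\{\nabla^2,\Delta\}$, the worst-case gap is maximal regardless of the number of fields, even for $d=s=1$.

No complexity assumption is used. In fact, the last case includes problems whose discretizations can be solved by dynamic programming.

## 2 A Classification of Finite Liftings

### 2.1 Preliminaries and Notation

A *domain* $\Omega\subset\mathbb R^d$ is a nonempty bounded open convex set. A *range* $\Gamma\subset\mathbb R^s$ is a compact convex set with nonempty interior. We write $U:=\Omega\times\Gamma$, $n:=d+s$ and $t=(x,z)$. The graph measure $\delta_u$ is defined by $\int\phi\,d\delta_u=\int_\Omega\phi(x,u(x))\,dx$. Vectors and matrices carry the Euclidean norm.

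The regularizer $\eta$ is finite, convex and nonnegative, with $\eta(0)=0$. It is also coercive, so that

$$\eta(p)\ge\alpha|p|-\beta\qquad\text{for some }\alpha>0,\ \beta\ge0. \tag{4}$$

For $\rho\in C(\overline U)$, we set

$$P(\rho):=\inf\{F_\rho(u):u\in C^\infty(\overline\Omega,\Gamma)\}.$$

Mollification and dilation show that admitting Sobolev maps does not change this value. Auxiliary notation in the proofs is local to each subsection.

### 2.2 Finite Liftings and Their Gap

It is convenient to regard the density of the regularization cost as one of the fields.

**Definition 1.** Let $N\ge2$. Let $\mathcal A$ be a linear system of differential operators with constant coefficients, acting on $\mathbb R^N$-valued distributions on $\mathbb R^n$. Let $K\subset[0,\infty)^2\times\mathbb R^{N-2}$ be a closed convex cone. The *feasible set* $\mathcal W(\Omega,\Gamma)$ consists of the finite $\mathbb R^N$-valued measures $w=(\mu,c,\dots)$ on $U$, extended by zero, such that

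1. $\mathcal Aw=0$ in $\Omega\times\mathbb R^s$;
2. $w(B)\in K$ for every Borel set $B$;
3. the marginal of $\mu$ on $\Omega$ is Lebesgue measure.

We call $\mathcal L=(\mathcal A,K)$ a *finite lifting with $N$ fields* if, for all domains $\Omega$, ranges $\Gamma$ and $u\in C^\infty(\overline\Omega,\Gamma)$,

$$\inf\{c(U):w\in\mathcal W(\Omega,\Gamma),\ \mu=\delta_u\}\le\int_\Omega\eta(Lu)\,dx. \tag{5}$$

The three models of [22] are finite liftings. Their cone is given by $c\ge h_\eta(E,\mu)$, where $h_\eta$ is the closed perspective function of $\eta$, together with the conditions on $H$. By the integral representation in [22, Theorem 4], minimizing $c(U)$ for given $(E,\mu)$ yields the generalized Benamou–Brenier functional.

For fixed $\Omega$ and $\Gamma$, the lifted energy and its infimum are

$$\mathcal F_\rho(w):=\int_U\rho\,d\mu+c(U),\qquad P_{\mathcal L}(\rho):=\inf_{w\in\mathcal W(\Omega,\Gamma)}\mathcal F_\rho(w).$$

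By (5), $P_{\mathcal L}\le P$. The lifting is *exact* if equality holds for every continuous $\rho$. We measure its failure by

$$\operatorname{gap}(\mathcal L):=\sup\left\{\frac{P(\rho)-P_{\mathcal L}(\rho)}{|\Omega|}:\rho\in C(\overline U),\ 0\le\rho\le1\right\}.$$

For these data terms, $0\le P_{\mathcal L}(\rho)\le P(\rho)\le|\Omega|$, so the gap lies in $[0,1]$. Our main result is the following.

**Theorem 2.** *Let $\Omega$, $\Gamma$ and $\eta$ be as in Section 2.1.*

*(i) If $L=\nabla$ and $\min(d,s)=1$, the lifting based on (2) is exact.*

*(ii) If $L=\nabla$ and $d,s\ge2$, there is $c_0=c_0(\Omega,\Gamma,\eta)>0$ such that every finite lifting with $N$ fields satisfies*

$$\operatorname{gap}(\mathcal L)\ge c_0\,(N\log N)^{-4}.$$

*(iii) If $L\in\{\nabla^2,\Delta\}$, every finite lifting satisfies $\operatorname{gap}(\mathcal L)=1$.*

Both negative statements rest on the fact that the linear constraints allow graphs to be superposed with *signed* weights. Only the cone can exclude such a superposition. We write $(\phi*w)(t):=\int\phi(t-t')\,dw(t')$ and identify functions with the measures of which they are densities.

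**Lemma 3.** *Let $w_1,\dots,w_J\in\mathcal W(O,\Gamma')$. Let $\phi_1,\dots,\phi_J$ be bounded Borel functions that vanish outside a compact set $X\times Z$, where $\overline\Omega-X\subset O$ and $\Gamma'+Z\subset\Gamma$. Put*

$$W:=\sum_j\phi_j*w_j,\qquad \bar\phi:=\sum_j\int\phi_j .$$

*Then the first component of $W$ has marginal $\bar\phi\,dx$ on $\Omega$. If $\bar\phi>0$ and $W(t)\in K$ for all $t\in U$, then $W/\bar\phi\in\mathcal W(\Omega,\Gamma)$.*

*Proof.* On $\Omega\times\mathbb R^s$, the translate of $w_j$ by any $t'\in X\times Z$ is annihilated by $\mathcal A$, is concentrated on $U$, and satisfies condition 3. Integrating these linear conditions against $\phi_j(t')\,dt'$ and summing gives the claim. ∎

We will also use that $\int\phi\,dw\in K$ whenever $w$ is feasible and $\phi\ge0$ is a bounded Borel function.

### 2.3 Proof of Theorem 2 (i)

This part is essentially known [19,2,14]. We include the argument for the present setting.

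Assume that $0$ is an interior point of $\Omega$ and of $\Gamma$. Let $w=(\mu,c,E)$ be feasible and let $\lambda>1$. Mollify $w$ at a sufficiently small scale and multiply it by $1/\lambda$. Then add $1-1/\lambda$ times the uniform probability density on $\lambda\Gamma$ to the first component. This gives a smooth $K$-valued solution $(\tilde\mu,\tilde c,\tilde E)$ of (2) on $(\overline\Omega/\lambda)\times\lambda\Gamma$, with $\tilde\mu>0$ and with $\tilde E=0$ near $\partial(\lambda\Gamma)$.

Set $v:=\tilde E/\tilde\mu$. For $\zeta\in\lambda\Gamma$, define $u_\zeta(x):=y(1)$, where

$$y'(\tau)=v(\tau x,y(\tau))\,x,\qquad y(0)=\zeta.$$

Along each ray, (2) is the usual continuity equation. Hence $u_\zeta(x)$ has law $\tilde\mu(x,\cdot)$ if $\zeta$ is drawn from $\tilde\mu(0,\cdot)$.

Moreover, $\nabla u_\zeta=v(\cdot,u_\zeta)$. This is clear for $d=1$. For $s=1$, the distribution function $\Psi(x,\cdot)$ of $\tilde\mu(x,\cdot)$ satisfies $\nabla_x\Psi=-\tilde E$. Thus $\Psi(x,u_\zeta(x))=\Psi(0,\zeta)$, and differentiation gives the identity.

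The mean of $\int\eta(\nabla u_\zeta)$ is therefore $\int\tilde\mu\,\eta(v)\le c(U)$. Since $\eta(\lambda^{-2}p)\le\eta(p)$, the admissible maps $x\mapsto u_\zeta(x/\lambda)/\lambda$ have mean energy at most

$$\lambda^d\left(\int\rho(\lambda x,z/\lambda)\,\tilde\mu\,dt+c(U)\right).$$

This tends to $\mathcal F_\rho(w)$ as $\lambda\searrow1$. ∎

### 2.4 Proof of Theorem 2 (ii)

We construct data terms $\rho_a$ and maps $u_b$, indexed by $a,b\in\{0,1\}^M$, such that $F_{\rho_a}\ge0$ and $F_{\rho_a}(u_b)$ is proportional to $(1-a\cdot b)^2$. A lifting with a small gap would approximate this matrix by a short sum of nonnegative matrices of rank at most $N$. The following result rules this out.

Let $M\equiv3\pmod 4$. For $i\in\{0,1\}$, let $\mathbb E_i$ denote the average over the pairs $(a,b)$ with $a\cdot b=i$ in which both vectors have $(M+1)/4$ ones.

**Theorem 4** ([20]; see [6, Lemma 4]). *There is an absolute constant $\gamma>0$ such that, for all sufficiently large $M\equiv3\pmod4$ and all $f,g:\{0,1\}^M\to[0,1]$,*

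$$\tfrac12\,\mathbb E_0[f(a)g(b)]-\mathbb E_1[f(a)g(b)]\le2^{-\gamma M}.$$

**Corollary 5.** *For such $M$, every matrix $T(a,b)$ of rank at most $N$ with entries in $[0,1]$ satisfies*

$$\tfrac12\,\mathbb E_0T-\mathbb E_1T\le2\varepsilon+(3/\varepsilon)^N2^{-\gamma M}\qquad(0<\varepsilon<1).$$

*Proof.* The columns lie in the unit ball of a subspace of $\ell^\infty$ of dimension at most $N$. By comparison of volumes, a maximal $\varepsilon$-separated set of columns has at most $(3/\varepsilon)^N$ elements. Replace each column by a nearest element of this set. The entries change by at most $\varepsilon$, and the new matrix is a sum of at most $(3/\varepsilon)^N$ products as in Theorem 4. ∎

**Normalization.** From now on, $C$ denotes constants that depend only on the original $\Omega$, $\Gamma$ and $\eta$, and $M$ is large.

The dilation $(x,z)\mapsto(\lambda x,\lambda\lambda_0z)$, with all measures multiplied by $\lambda^d$, turns $\mathcal L$ into a finite lifting for $\eta(\cdot/\lambda_0)$. It preserves the number of fields and the gap. Taking $\lambda_0$ large and $\lambda=CM$, and translating, we may assume

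$$[0,M]^d\subset\Omega,\qquad \overline B_2\subset\Gamma,\qquad \operatorname{diam}U\le CM,\qquad \eta(p)\le\tfrac14\ \text{ for }|p|\le\sqrt2.$$

Since $\eta\ge0$, both constants in (4) may be multiplied by a small factor. We may thus also assume $\alpha+\beta\le\frac14$.

**Calibrating Four Graphs.** Let $\Lambda(y):=\operatorname{dist}(y,\mathbb Z)$, and consider the maps

$$u^\kappa(x):=\kappa_1\Lambda(x_1)e_1+\kappa_2\Lambda(x_2)e_2,\qquad\kappa\in\{0,1\}^2.$$

Let $\Sigma$ be the union of $\partial\Omega$ and the hyperplanes on which $2x_1$ or $2x_2$ is an integer. For $x\in\Omega\setminus\Sigma$, put $r(x):=\frac14\operatorname{dist}(x,\Sigma)\le\frac1{16}$. The four points $u^\kappa(x)$ have mutual distances of at least $4r(x)$.

The gradients $\nabla u^\kappa$ take finitely many values, all of norm at most $\sqrt2$. Fix a subgradient $\xi$ of $\eta$ at each of these values. Choose $\sigma\in(0,\frac12]$ such that $\sigma|\xi|\le\alpha/2$ for all of them. Define

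$$\psi_\kappa(x,z):=\left(1-\frac{|z-u^\kappa(x)|^\sigma}{r(x)^\sigma}\right)_+,\qquad\psi:=\sum_\kappa\psi_\kappa .$$

At every point, at most one $\psi_\kappa$ is nonzero. The data term

$$\rho_*:=(\alpha+\beta)(1-\psi)-\sum_\kappa\psi_\kappa\,\eta(\nabla u^\kappa)$$

therefore satisfies $|\rho_*|\le\frac14$. The next lemma shows that its energy controls switching between the four graphs. Calibrations around finitely many graphs are also used in [5, Lemma 4.2].

**Lemma 6.** *Every $u\in C^\infty(\overline\Omega,\Gamma)$ satisfies*

$$F_{\rho_*}(u)\ge\frac\alpha2D(u),\qquad D(u):=\int_\Omega(1-\psi(x,u))\,|\nabla u|\,dx.$$

*Proof.* Let $Q$ be a component of $\Omega\setminus\Sigma$. On $Q$, each $\nabla u^\kappa$ is constant, and we denote the chosen subgradient by $\xi_\kappa$. We evaluate $\psi_\kappa$ and $\psi$ at $(x,u(x))$, and we put

$$y_\kappa:=u-u^\kappa,\qquad\Phi_\kappa:=\psi_\kappa y_\kappa .$$

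The map $(y,r)\mapsto(1-|y|^\sigma/r^\sigma)_+\,y$ is Lipschitz and has norm at most $r$. Hence $\Phi_\kappa$ is Lipschitz and vanishes on $\partial Q$, so that $\int_Q\nabla\Phi_\kappa=0$.

Where $0<|y_\kappa|<r$, we have $(|y_\kappa|/r)^\sigma=1-\psi$, and the product rule gives

$$|\nabla\Phi_\kappa-\psi_\kappa\nabla y_\kappa|\le\sigma(1-\psi)(|\nabla y_\kappa|+|\nabla r|)\le\sigma(1-\psi)(|\nabla u|+2).$$

Elsewhere, the left-hand side vanishes almost everywhere. The sets $\{|y_\kappa|<r\}$ are disjoint, so

$$\int_Q\sum_\kappa\psi_\kappa\langle\xi_\kappa,\nabla y_\kappa\rangle\ge-\frac\alpha2\int_Q(1-\psi)(|\nabla u|+2). \tag{6}$$

By convexity and (4),

$$\eta(\nabla u)\ge\sum_\kappa\psi_\kappa\big(\eta(\nabla u^\kappa)+\langle\xi_\kappa,\nabla y_\kappa\rangle\big)+(1-\psi)(\alpha|\nabla u|-\beta).$$

Integrate this inequality, insert (6), and sum over $Q$. ∎

**Encoding the Matrix.** Fix a smooth $g:\mathbb R\to[0,1]$ with $g=0$ on $(-\infty,\frac1{16}]$ and $g=1$ on $[\frac3{16},\infty)$. For $1\le i,j\le M$ and $a\in\{0,1\}^M$, let $I_i:=[i-\frac34,i-\frac14]$ and

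$$q^a_{ij}(X,Y):=\left(\tfrac1M-a_iX\right)\left(\tfrac1M-a_jY\right)+M\,\mathbf 1_{i=j}\,(X-Y)^2.$$

For $X,Y\in\mathbb R^M$, we have

$$\sum_{i,j}q^a_{ij}(X_i,Y_j)=(1-a\cdot X)(1-a\cdot Y)+M|X-Y|^2\ge0, \tag{7}$$

because the product is at least $-\frac14(a\cdot(X-Y))^2$. Define

$$\chi_a(x,z):=4\,q^a_{ij}(g(z_1),g(z_2))\qquad\text{for }x\in I_i\times I_j\times[0,M]^{d-2},$$

and $\chi_a:=0$ for all other $x$. Both $|\chi_a|$ and its Lipschitz constant in $z$ are at most $CM$.

**Lemma 7.** *There is $C_1\ge1$, independent of $M$ and $a$, such that $\int_\Omega\chi_a(x,u)\,dx\ge-C_1M^2D(u)$ for all $u\in C^\infty(\overline\Omega,\Gamma)$.*

*Proof.* On the slab $S_i:=I_i\times[0,M]^{d-1}$, the first component of each $u^\kappa$ is either $0$ or at least $\frac14$. Since $r\le\frac1{16}$, it follows that $\psi(x,u)=0$ on $S_i$ wherever $g'(u_1)\ne0$. Let $X_i$ be the mean of $g(u_1)$ over $S_i$. Poincaré's inequality on a box gives

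$$\sum_i\int_{S_i}|g(u_1)-X_i|\le CM\sum_i\int_{S_i}|\nabla g(u_1)|\le CM\,D(u).$$

The same holds for $g(u_2)$ and its means $Y_j$ over the slabs $\{x\in[0,M]^d:x_2\in I_j\}$. Replacing $g(u_1)$ and $g(u_2)$ by these means thus changes $\int\chi_a(x,u)$ by at most $CM^2D(u)$. The resulting expression is $M^{d-2}$ times the sum in (7). ∎

We set

$$\rho_a:=\rho_*+\frac{\alpha}{2C_1M^2}\,\chi_a,\qquad\Theta:=\frac{\alpha}{2C_1}M^{d-4},\qquad G:=|\Omega|\operatorname{gap}(\mathcal L).$$

By Lemmas 6 and 7, $F_{\rho_*}\ge0$ and $F_{\rho_a}\ge0$ on all smooth maps. For large $M$, we also have $|\rho_a|\le\frac12$.

These data terms are continuous except over a closed null set of points $x$. Multiplying them by a cutoff function of $x$ makes them continuous. By condition 3, this changes both $F$ and $\mathcal F$ uniformly by an arbitrarily small amount. Adding $\frac12$ then puts their values in $[0,1]$. Consequently,

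$$\mathcal F_{\rho_*}(w)\ge-G,\qquad\mathcal F_{\rho_a}(w)\ge-G\qquad\text{for all }w\in\mathcal W(\Omega,\Gamma). \tag{8}$$

*Proof of Theorem 2 (ii).* Put $\vartheta:=3^{-n}/20$ and $\delta:=M^{-5/\sigma}$. We assume $G\le\vartheta\Theta$ and derive an upper bound on $M$.

*Step 1: Lifted test maps.* For $b\in\{0,1\}^M$, extended by zero to all integer indices, let

$$u_b(x):=b_{\lceil x_1\rceil}\Lambda(x_1)e_1+b_{\lceil x_2\rceil}\Lambda(x_2)e_2 .$$

This map is $1$-Lipschitz and agrees with one of the $u^\kappa$ on each component of $\Omega\setminus\Sigma$. Hence

$$F_{\rho_*}(u_b)=0,\qquad F_{\rho_a}(u_b)=\Theta\,(1-a\cdot b)^2 .$$

Apply (5) to a sufficiently fine mollification $\tilde u_b$ with $|\tilde u_b-u_b|\le\delta$. We obtain $w_b\in\mathcal W(\Omega+B_{4\delta},\overline B_1)$ with first component $\delta_{\tilde u_b}$ and total cost at most $\int_\Omega\eta(\nabla u_b)+CM^d\delta$. By Lemma 3, the averages over balls in $\mathbb R^n$,

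$$W_{b,k}(t):=\frac{w_b(B_{k\delta}(t))}{|B_{k\delta}|},\qquad k\in\{1,3\},$$

belong to $\mathcal W(\Omega,\Gamma)$. Their first components are concentrated on $\{|z-u_b(x)|\le7\delta\}$.

The function $\rho_*(x,\cdot)$ is $\sigma$-Hölder with constant $Cr(x)^{-\sigma}$. Since $|\{r<\tau\}|\le CM^d\tau$ for all $\tau>0$, we have $\int_\Omega r^{-\sigma}\le CM^d$. It follows that

$$\mathcal F_{\rho_*}(W_{b,k})\le CM^{d-5},\qquad\big|\mathcal F_{\rho_a}(W_{b,k})-\mathcal F_{\rho_*}(W_{b,k})-\Theta(1-a\cdot b)^2\big|\le CM^{d-5}.$$

Together with (8), this shows for large $M$ that

$$S_a(b,k):=\frac{\mathcal F_{\rho_a}(W_{b,k})+G}{\Theta}\qquad\text{satisfies}\qquad\big|S_a(b,k)-(1-a\cdot b)^2\big|\le2\vartheta. \tag{9}$$

*Step 2: Finite-dimensional duality.* Let $K^*$ be the dual cone of $K$. Consider the vectors

$$\big(\langle\xi,W_{b,k}(t)\rangle\big)_{b,k},\qquad\xi\in K^*,\ t\in U. \tag{10}$$

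Suppose that $y=(y_{b,k})$ has a nonnegative inner product with all of them. Then $\sum y_{b,k}W_{b,k}$ takes values in $K$, and its first component shows that $\sum y_{b,k}\ge0$. If this sum is positive, Lemma 3 and (8) give $\langle y,S_a\rangle\ge0$. If it is zero, the same follows by slightly increasing one entry of $y$ and passing to the limit.

By the bipolar theorem, $S_a$ lies in the closed convex cone generated by (10). In view of (9), there is a finitely supported $K^*$-valued measure $\Xi_a$ on $U$ with

$$\left|\int\langle W_{b,k},d\Xi_a\rangle-(1-a\cdot b)^2\right|\le3\vartheta\qquad\text{for all }b,k. \tag{11}$$

*Step 3: Reduction to few matrices.* Partition $U$ into $\Pi\le M^C$ nonempty Borel sets $V$ of diameter at most $\delta$, and choose points $t_V\in V$. The matrices

$$T_V(a,b):=\frac{\langle\Xi_a(V),\,w_b(B_{2\delta}(t_V))\rangle}{|B_{3\delta}|}$$

are nonnegative and have rank at most $N$. For $t\in V$, we have $B_\delta(t)\subset B_{2\delta}(t_V)\subset B_{3\delta}(t)$. Since $\langle\xi,w_b\rangle$ is a nonnegative measure for each $\xi\in K^*$, the sum $T:=\sum_VT_V$ satisfies

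$$3^{-n}\int\langle W_{b,1},d\Xi_a\rangle\le T(a,b)\le\int\langle W_{b,3},d\Xi_a\rangle .$$

By (11), we obtain $\mathbb E_0T\ge16\vartheta$, $\mathbb E_1T\le3\vartheta$ and $T_V\le T\le M^2$.

Apply Corollary 5 to each $T_V/M^2$ with $\varepsilon=\vartheta/(M^2\Pi)$, and sum over $V$. This gives

$$5\vartheta\le2\vartheta+M^{CN}2^{-\gamma M}.$$

For a sufficiently large constant $C'$, this inequality fails for the least $M\equiv3\pmod4$ with $M\ge C'N\log N$. For this $M$, therefore, $G>\vartheta\Theta$. Since $|\Omega|\le CM^d$, we conclude that $\operatorname{gap}(\mathcal L)\ge M^{-4}/C$. ∎

### 2.5 Proof of Theorem 2 (iii)

Affine maps have no regularization cost. We first construct a signed superposition of lines that is nonnegative and concentrates near a curve which no line can follow. We then find slopes whose auxiliary fields are so similar that the cone cannot exclude this superposition.

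Write $\mathbb T:=\mathbb R/\mathbb Z$ and $\mathrm e(y):=e^{2\pi iy}$.

**Lemma 8.** *For every $\varepsilon>0$, there are a Lipschitz function $\varphi:\mathbb T^2\to[0,1]$ and real trigonometric polynomials $f_{-J},\dots,f_J$ on $\mathbb T$, with $J\ge1$, such that*

$$m(y,\zeta):=\sum_{|j|\le J}f_j(\zeta-jy)$$

*is a probability density on $\mathbb T^2$ and*

$$\int_{\mathbb T^2}\varphi\,m\le\varepsilon,\qquad\int_0^1\varphi(y,py+q)\,dy\ge1-\varepsilon\quad\text{for all }p,q\in\mathbb R. \tag{12}$$

*Proof.* Extend $\gamma(y):=y(1-y)$ periodically from $[0,1]$. The function $g_k(\zeta):=|k^{-1}\sum_{l=1}^k\mathrm e(l\zeta)|^2$ takes values in $[0,1]$ and satisfies $g_k(0)=1$. Its Fourier coefficients lie in $[0,1/k]$ and vanish for $|l|\ge k$. For $l\ne0$, van der Corput's second-derivative estimate gives

$$\left|\int_0^1\mathrm e\big(l(py+q-\gamma(y))\big)\,dy\right|\le C|l|^{-1/2},$$

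uniformly in $p$ and $q$. Hence $\int_0^1g_k(py+q-\gamma(y))\,dy\le Ck^{-1/2}$. For large $k$, the function $\varphi_0(y,\zeta):=1-g_k(\zeta-\gamma(y))$ therefore satisfies the second inequality in (12).

Moreover, $\varphi_0$ vanishes on the graph of $\gamma$. A Fejér mean $m_0$ of the graph measure $\delta_\gamma$ on $\mathbb T^2$, of sufficiently high degree $k_0$ in each variable, is thus a probability density with $\int\varphi_0m_0\le\varepsilon$. Its $y$-marginal is uniform, so every nonconstant mode $\mathrm e(ly+l'\zeta)$ of $m_0$ has $0<|l'|\le k_0$.

Put $\varphi(y,\zeta):=\varphi_0(k_0!\,y,\zeta)$ and $m(y,\zeta):=m_0(k_0!\,y,\zeta)$. Both inequalities persist, since each line average of $\varphi$ is a mean of line averages of $\varphi_0$. The nonconstant modes of $m$ have the form $\mathrm e(l'(\zeta-jy))$ with $j=-k_0!\,l/l'\in\mathbb Z$. Group them according to $j$, and assign the constant to $f_0$. Conjugate modes have the same $j$, so each $f_j$ is real. ∎

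Fix these objects. For $v\in\mathbb R$ and $\tau,\omega>0$, define

$$\ell_v(t):=z_1-vx_1,\qquad\rho^{v,\tau}_\omega(t):=\varphi\big(\omega\tau x_1,\ \omega\ell_v(t)\big).$$

**Lemma 9.** *If $L\in\{\nabla^2,\Delta\}$, then $\liminf_{\omega\to\infty}P(\rho^{v,\tau}_\omega)\ge(1-\varepsilon)|\Omega|$ for all $v$ and $\tau$.*

*Proof.* It suffices to consider maps with $\int\eta(Lu)\le|\Omega|$. Their first components $u_1$ are uniformly bounded, and by (4), $\Delta u_1$ is bounded in $L^1(\Omega)$.

Decompose $u_1$ into the Newtonian potential of $\mathbf 1_\Omega\Delta u_1$ and a harmonic function. The Newtonian kernel and its gradient are locally integrable, and the harmonic parts are bounded in $L^1(\Omega)$. By the Kolmogorov–Riesz theorem and interior estimates, the gradients $\nabla u_1$ form a relatively compact subset of $L^1(\Omega')$ for every open $\Omega'\Subset\Omega$.

Let $h:=1/(\omega\tau)$, and let $Q$ range over the cubes of the grid $h\mathbb Z^d$ contained in $\Omega'$. Let $a_Q$ be the affine function with the same mean and mean gradient as $u_1$ on $Q$. By Poincaré's inequality and compactness,

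$$\sum_Q\int_Q|u_1-a_Q|\le Ch\sum_Q\int_Q|\nabla u_1-\nabla a_Q|=o(h),$$

uniformly in $u$. The data term is Lipschitz in $z_1$ with constant $O(\omega)=O(1/h)$. Replacing $u_1$ by $a_Q$ on each cube therefore changes its integral by $o(1)$.

After this replacement, (12) applies on every segment of $Q$ in direction $e_1$. The integral over $Q$ is then at least $(1-\varepsilon)|Q|$. Sum over $Q$, let $\omega\to\infty$, and let $\Omega'$ exhaust $\Omega$. ∎

The last ingredient is van der Waerden's theorem [24]: for all $q,l\in\mathbb N$, there is $M$ such that every coloring of $\{1,\dots,M\}$ with $q$ colors contains a monochromatic arithmetic progression of length $l$.

**Proposition 10.** *Let $\mathcal L$ be a finite lifting for $L\in\{\nabla^2,\Delta\}$. Then there are $v_0\in\mathbb R$ and $\tau>0$ with*

$$\liminf_{\omega\to\infty}P_{\mathcal L}(\rho^{v_0,\tau}_\omega)\le2\varepsilon|\Omega| .$$

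*Proof.* After a translation, $\Omega\subset B_R$ and $\overline B_{4r}\subset\Gamma$ for some $R,r>0$. Fix a probability density $\theta\in C_c^\infty(B_R\times B_r)$, and put

$$D:=B_{2R}\times\overline B_r,\qquad U_0:=\Omega\times B_{2r},\qquad Y:=\overline B_{3R}\times\overline B_{3r}.$$

Let $k_0$ bound the degrees of the $f_j$, and let $C_f:=\sum_{j,k}|\hat f_j(k)|$. Fix a tolerance $\delta\in(0,1)$. The integer $M$ will be chosen in Step 2.

*Step 1: Normalizing the fields.* For each slope $v$ in

$$S:=\{ir/(5RM):1\le i\le M\},$$

let $u_v(x):=vx_1e_1$. By (5), there is $w_v\in\mathcal W(B_{5R},\overline B_r)$ with first component $\delta_{u_v}$ and total cost at most $\delta$. If $x\in\Omega$, $t'\in B_{5R}\times\overline B_r$ and $\theta(t-t')\neq0$, then $t'\in D$ and $t\in U_0$.

The vectors $w_v(B)$, for $v\in S$ and Borel sets $B\subset D$, form a bounded subset of $K$. Let $N'\le N$ be the dimension of its span. As in the construction of an Auerbach basis, choose elements

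$$y_i=w_{v^i}(D_i),\qquad 1\le i\le N',$$

of this set whose determinant in that span has at least half the supremal absolute value. By Cramer's rule, every $w_v(B)$ has coordinates in $[-2,2]$ with respect to this basis. Hence

$$w_v|_D=\sum_iy_i\,\nu_{v,i}$$

with real measures $\nu_{v,i}$ of total variation at most $4$. We set $\nu_{v,i}:=0$ for $N'<i\le N$.

The background field $W_0:=\sum_i\mathbf 1_Y*w_{v^i}$ takes values in $K$. Since $U_0-D\subset Y$, it satisfies

$$W_0(t)-\sum_iy_i\in K\qquad\text{for }t\in U_0. \tag{13}$$

*Step 2: Finding similar slopes.* For a given frequency $\omega$, associate with each $v\in S$ the following functions on $\overline{U_0}$:

$$g_v:=\theta*\delta_{u_v},\qquad A_{v,k,i}:=\theta*\big(\mathrm e(-k\omega\ell_v)\,\nu_{v,i}\big)\qquad(|k|\le k_0,\ i\le N).$$

They are bounded and Lipschitz, with constants depending only on $\theta$ and $R$. By the Arzelà–Ascoli theorem, the set of all tuples obeying these bounds can be partitioned into finitely many classes of diameter at most $\delta$ in the supremum norm. The number of classes does not depend on $M$, on $\omega$, or on the fields $w_v$.

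We may therefore choose $M$ in advance by van der Waerden's theorem. For every $\omega$, the set $S$ then contains a progression $v_j=v_0+j\tau$, $|j|\le J$, with $\tau>0$ and

$$|g_{v_j}-g_{v_0}|\le\delta,\qquad|A_{v_j,k,i}-A_{v_0,k,i}|\le\delta\qquad\text{on }U_0. \tag{14}$$

Since $S$ is finite, the same progression works along a sequence $\omega\to\infty$. We restrict to this sequence.

*Step 3: A feasible signed superposition.* Define

$$\phi_j:=\theta\,f_j(\omega\ell_{v_j}),\qquad W_1:=\sum_j\phi_j*w_{v_j},\qquad W:=W_1+\delta C_fW_0 .$$

On $U\setminus U_0$, we have $W_1=0$, so $W$ takes values in $K$ there. For $t\in U_0$, expanding the $f_j$ gives

$$W_1(t)=\sum_iy_i\sum_{j,k}\hat f_j(k)\,\mathrm e(k\omega\ell_{v_j}(t))\,A_{v_j,k,i}(t).$$

Replace each $A_{v_j,k,i}$ by $A_{v_0,k,i}$. Because $\ell_{v_j}(t)=\ell_{v_0}(t)-j\tau x_1$, the result is

$$\begin{aligned}
W_2(t)&=\int\theta(t-t')\sum_jf_j\big(\omega\ell_{v_j}(t)-\omega\ell_{v_0}(t')\big)\,dw_{v_0}(t')\\
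&=\int\theta(t-t')\,m\big(\omega\tau x_1,\ \omega\ell_{v_0}(t-t')\big)\,dw_{v_0}(t').
\end{aligned}$$

The last integrand is nonnegative, so $W_2(t)\in K$. By (14), we have $W_1(t)-W_2(t)=\sum_i\epsilon_iy_i$ with real coefficients $|\epsilon_i|\le\delta C_f$. Using (13), we obtain

$$W(t)=W_2(t)+\sum_i(\epsilon_i+\delta C_f)\,y_i+\delta C_f\Big(W_0(t)-\sum_iy_i\Big)\in K.$$

As $\omega\to\infty$, the sum $\sum_j\int\phi_j$ tends to $\sum_j\hat f_j(0)=1$. Including the background, the total weight $\bar\phi$ is thus at least $1$ for large $\omega$. By Lemma 3, $W/\bar\phi$ is feasible.

*Step 4: Its energy.* Since $\ell_v$ vanishes on the graph of $u_v$, the first component of $W_1$ equals $\sum_jf_j(\omega\ell_{v_j})\,g_{v_j}$. By (14), it differs from $m(\omega\tau x_1,\omega\ell_{v_0})\,g_{v_0}$ by at most $\delta C_f$ on $U_0$.

The first component of $W_0$ has mass at most $N|Y||\Omega|$ on $U$. The total cost of $W$ is at most $\delta C_f(1+N|Y|)$. Therefore

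$$\mathcal F_{\rho^{v_0,\tau}_\omega}(W)\le\int_{U_0}(\varphi m)\big(\omega\tau x_1,\omega\ell_{v_0}(t)\big)\,g_{v_0}(t)\,dt+C\delta,$$

where $C$ does not depend on $\delta$, $M$ or $\omega$.

The linear forms $\tau x_1$ and $\ell_{v_0}$ are independent, and $\int_{U_0}g_{v_0}=|\Omega|$. By the Riemann–Lebesgue lemma, the integral converges to $|\Omega|\int_{\mathbb T^2}\varphi m\le\varepsilon|\Omega|$. Choosing $\delta$ with $C\delta\le\varepsilon|\Omega|$ completes the proof. ∎

Lemma 9 and Proposition 10 give $\operatorname{gap}(\mathcal L)\ge1-3\varepsilon$ for every $\varepsilon>0$. This proves Theorem 2 (iii).

### 2.6 Connections to Lifting Models

**Moments and Currents.** For smooth $u$ and every smooth $g:\Omega\to\mathbb R$, the chain rule gives

$$\partial_{x_i}(g\,\delta_u)+\operatorname{div}_z(g\,\partial_iu\,\delta_u)=(\partial_ig)\,\delta_u .$$

Taking for $g$ the monomials in the derivatives of $u$ yields a hierarchy of continuity equations with constant coefficients, from which (2) and the equation in (3) follow. Every finite truncation, with any valid semidefinite constraints on its moment matrices, falls under Definition 1. So does the lifting to currents [18], whose fields are the minors of $\nabla u$ multiplied by $\delta_u$. Theorem 2 applies to each of these models and to any finite combination of them.

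**Rounding.** The thresholding theorem of [19] turns lifted minimizers into maps without increasing the energy, and [22] asks for an extension. By Theorem 2 (ii), no such procedure exists for $d,s\ge2$, whichever fields are added. For second-order problems, Theorem 2 (iii) also excludes every guarantee of the form $F_\rho(u)\le C\,\mathcal F_\rho(w)$ with $C$ independent of the data term $\rho\ge0$.

**Additional Variables.** Definition 1 keeps the base space $\Omega\times\Gamma$ fixed. It does not cover models that treat the slope as a further independent variable, such as the phase-space formulations of splines in [4,8]. Theorem 2 (iii) shows that this variable cannot be replaced by finitely many moments, or by any other finite family of fields, without losing exactness. Constraints that depend on the position or on the given data term are also outside our setting.

## 3 Conclusion

We have determined when finitely many fields on $\Omega\times\Gamma$, with translation-invariant constraints, can make a lifting of (1) exact. This happens only in the two classical first-order cases, where the continuity equation already suffices. For Hessian and Laplacian regularization, auxiliary fields do not reduce the worst-case gap at all.

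These are worst-case statements, and they are compatible with good results on particular images. Two quantitative questions remain open. We do not know whether the gap in the vectorial first-order case can tend to zero as $N\to\infty$, and we do not claim that the exponent $4$ is sharp. In the second-order case, our data terms oscillate rapidly, and we have not determined the smallest gap achievable with $N$ fields under a Lipschitz bound on $\rho$.

## References

1. Alberti, G., Bouchitté, G., Dal Maso, G.: The calibration method for the Mumford–Shah functional and free-discontinuity problems. Calc. Var. Partial Differential Equations 16 (2003)
2. Ambrosio, L., Gigli, N., Savaré, G.: Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd edn. Birkhäuser (2008)
3. Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. arXiv:1806.08656
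4. Benamou, J.-D., Gallouët, T., Vialard, F.-X.: Second order models for optimal transport and cubic splines on the Wasserstein space. arXiv:1801.04144
5. Bostelmann, J., Saier, S., Lellmann, J.: Young measures for sublabel-accurate lifting methods beyond TV regularization. arXiv:2612.34592
6. Braun, G., Fiorini, S., Pokutta, S., Steurer, D.: Approximation limits of linear programs (beyond hierarchies). Math. Oper. Res. 40 (2015); numbering as in arXiv:1204.0957
7. Carioni, M., Patrini, G.: A non-zero gap for the planar Mumford–Shah convex lifting and the nonexistence of crack-tip calibrations. arXiv:2611.26245
8. Chen, Y., Conforti, G., Georgiou, T.T.: Measure-valued spline curves: an optimal transport viewpoint. arXiv:1801.03186
9. Fantuzzi, G., Tobasco, I.: Sharpness and non-sharpness of occupation measure bounds for integral variational problems. arXiv:2207.13570
10. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Math. Program. 175 (2019)
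11. Fawzi, H., Parrilo, P.A.: Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571
12. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. J. ACM 62 (2015)
13. Gouveia, J., Parrilo, P.A., Thomas, R.: Lifts of convex sets and cone factorizations. arXiv:1111.3164
14. Korda, M., Ríos-Zertuche, R.: The gap between a variational problem and its occupation measure relaxation. arXiv:2205.14132
15. Kroshnin, A., Lavenant, H., Vorotnikov, D.: Semilinear Neumann boundary value problems for measure-valued maps. arXiv:2609.31353
16. Lavenant, H.: Harmonic mappings valued in the Wasserstein space. J. Funct. Anal. 277 (2019)
17. Lavenant, H.: Lifting functionals defined on maps to measure-valued maps via optimal transport. arXiv:2309.02260
18. Möllenhoff, T., Cremers, D.: Lifting vectorial variational problems: a natural formulation based on geometric measure theory and discrete exterior calculus. In: CVPR (2019)
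19. Pock, T., Cremers, D., Bischof, H., Chambolle, A.: Global solutions of variational models with convex regularization. SIAM J. Imaging Sci. 3 (2010)
20. Razborov, A.A.: On the distributional complexity of disjointness. Theoret. Comput. Sci. 106 (1992)
21. Saunderson, J.: Limitations on the expressive power of convex cones without long chains of faces. arXiv:1902.06401
22. Vogt, T., Haase, R., Bednarski, D., Lellmann, J.: On the connection between dynamical optimal transport and functional lifting. arXiv:2007.02587
23. Vogt, T., Lellmann, J.: Functional liftings of vectorial variational problems with Laplacian regularization. arXiv:1904.00898
24. van der Waerden, B.L.: Beweis einer Baudetschen Vermutung. Nieuw Arch. Wisk. 15 (1927)
25. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. System Sci. 43 (1991)
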